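\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,lined,noend]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\NN}{\mathbb{N}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\pp}{\mathfrak{p}}

\title{Deciding Flat Integral Identities for\\Smooth Real-Valued Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Many laws of calculus, such as integration by substitution, are equations that hold for all smooth functions. Without integrals, the validity of such equations is known to be decidable. This paper proves decidability for equations built from rational constants, addition, multiplication, unknown smooth functions of any number of variables, composition, partial differentiation, and iterated definite integration, provided that they are \emph{flat}: no integral occurs in an argument of an unknown function or in a limit of integration. For such an equation one can compute a degree up to which it suffices to test polynomials. This remains true under quantifier-free, integral-free hypotheses, whereas one hypothesis constraining an integral by $=$, $\leq$, or $<$ makes the problem undecidable. If integration over fixed bounded semialgebraic sets is added, validity of flat equations is Turing equivalent to its variable-free case, the equality of periods.
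\end{abstract}

\section{Introduction}

A large part of calculus consists of statements about \emph{arbitrary} functions. For example, the equation
\begin{equation}\label{eq:subst}
\int_a^b G(F(x))\,F'(x)\,dx=\int_{F(a)}^{F(b)}G(y)\,dy
\end{equation}
holds for all real $a,b$ and all smooth $F,G$. Statements of the same kind say that a quadrature rule has a given remainder, that an integral formula solves a differential equation for all data, or that a random estimator is unbiased. It is natural to ask whether a machine can decide them.

Ratschan~\cite{Ratschan} introduced a first-order language for smooth real functions and their derivatives. He proved that its quantifier-free fragment is decidable when arithmetic is restricted to addition and multiplication. For equations, decidability had been shown by Plotkin~\cite{Plotkin}. Both proofs rest on the fact that a term inspects its functions at finitely many points, so that Hermite interpolation supplies a model. An integral inspects a function at a continuum of points. In the presence of composition, these points even depend on the unknown functions themselves.

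In this paper we add definite integration to that language. We require terms to be \emph{flat}, which means that integrals occur neither in arguments of unknown functions nor in limits of integration. Unknown functions may be composed to any depth and may occur in the limits, and integrals may be multiplied and iterated. Our results are the following.
\begin{itemize}
\item From a flat equation one can compute a number $D$ such that the equation holds for all smooth functions as soon as it holds for all polynomials of degree at most $D$. Hence validity is decidable. One can also compute the set of real parameters for which the equation is valid (Section~\ref{sec:identities}).
\item The same is true under any quantifier-free, integral-free hypothesis. Equivalently, satisfiability is decidable for quantifier-free formulas with flat terms in which integrals occur only in disequalities (Section~\ref{sec:side}).
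\item Disequality cannot be replaced by any of the other comparisons. A single integral constrained by $=$, $\leq$, or $<$ makes satisfiability undecidable (Section~\ref{sec:undecidable}).
\item The positive results extend to means over balls and spheres. For integrals over arbitrary fixed bounded semialgebraic sets defined over $\QQ$, validity of flat equations is exactly as hard as it is for equations without any free variables (Section~\ref{sec:domains}).
\end{itemize}
The main new step is Lemma~\ref{lem:order}. It shows that a flat term vanishes identically if it vanishes to a bounded order along an explicit finite-dimensional space of polynomials. This turns a nonlinear question about functions into finitely many linear ones, which can be treated by the theory of holonomic functions.

We give no complexity bounds, and we leave the case of non-flat terms open.

Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:lang} fixes the language. Sections~\ref{sec:identities} to~\ref{sec:domains} prove the four results. Section~\ref{sec:discussion} describes applications and limitations, and Section~\ref{sec:conclusion} concludes.

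\section{Related Work}
\label{sec:related}

The closest results are the two already mentioned. Plotkin~\cite[Theorem~8]{Plotkin} decides equations with function variables, composition, and partial differentiation, and shows that polynomial counterexamples suffice. Ratschan~\cite[Corollary~1]{Ratschan} decides Boolean combinations of equations and inequalities between such terms. He also gives procedures that detect satisfiability of robust formulas with scalar quantifiers. Those procedures search for a polynomial model, and do not terminate if there is none. Proving an identity requires the opposite answer, namely that no counterexample exists. Our Theorem~\ref{thm:side} contains both decidability results.

Computer algebra provides normal forms for integro-differential polynomials~\cite{RR,GRR}. These have one independent variable, and unknown functions are not composed. Rosenkranz, Gao, and Guo~\cite{RGG} treat several variables for linear operators generated by integrations, multiplications, and linear substitutions. They ask for all relations between these operators, and give a terminating rewrite system whose completeness they conjecture. We are not aware of an earlier decision procedure that covers both multiple integration and composition of unknown functions.

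Two special cases of our problem are classical. The Euler--Lagrange operator detects whether $\int L(x,F(x),\nabla F(x),\dots)\,dx$ depends on boundary values only~\cite{Olver}. The polynomial moment problem asks for which polynomials $p,q$ the integral $\int_a^b F(p(x))q(x)\,dx$ vanishes for all $F$. It was solved by Pakovich and Muzychuk~\cite{PM}, and Batenkov and Binyamini~\cite{BB} bound the number of moments that have to be checked.

Several of our tools are borrowed. Describing local functionals by higher derivatives that are supported on diagonals is standard in field theory~\cite{BDLR}. Reduction by the leading monomials of Vandermonde products is familiar from the algebraic treatment of graph coloring~\cite{DeLoera}. Lemma~\ref{lem:telescope} is the dimension count of Bernstein~\cite{Bernstein} and Zeilberger~\cite{Zeilberger}, finished by a device of Wegschaider~\cite{Wegschaider}. We include its proof because we need it over fields of parameters. For general domains we use an algorithm of Oaku~\cite{Oaku}. The undecidability proof adapts the encoding of integers by the sine function due to Richardson~\cite{Richardson} and Wang~\cite{Wang}.

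\section{Formal Syntax and Semantics}
\label{sec:lang}

Following~\cite{Ratschan}, we use lowercase \emph{scalar variables}, ranging over $\RR$, and uppercase \emph{function variables}. A function variable of arity $n\geq 1$ ranges over the smooth (infinitely differentiable) functions $\RR^n\to\RR$. For $\beta\in\NN_0^n$ we write $\partial^\beta$ for the corresponding partial derivative and $|\beta|$ for its order. We use ordinary notation for function application.

\begin{definition}
The \emph{pointwise terms} are generated from rational constants and scalar variables by $+$, $\times$, and applications $(\partial^\beta X)(t_1,\dots,t_n)$, where $X$ is a function variable of arity $n$ and $t_1,\dots,t_n$ are pointwise terms.

The \emph{flat terms} are generated from the pointwise terms by $+$, $\times$, and integrals $\int_a^b t\,dx$, where $t$ is a flat term and $a,b$ are pointwise terms. The integral binds the scalar variable $x$ in $t$.
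\end{definition}

The pointwise terms are the scalar terms of the function-algebraic language of~\cite{Ratschan}. All symbols have their usual meaning, and integrals are oriented. A formula is \emph{valid} if it holds under all assignments and \emph{satisfiable} if it holds under some assignment. The derivative of a flat term with respect to a scalar variable is again a flat term, by the chain rule and the Leibniz integral rule, so we need no symbol for it.

\begin{definition}
A formula $\phi$ has \emph{degree bound} $D$ if the following holds for all real values of its free scalar variables: if $\phi$ is satisfied by some smooth functions, then it is satisfied by some real polynomials of total degree at most $D$.
\end{definition}

Suppose we replace every function variable of a flat term by a polynomial of degree $D$ with indeterminate coefficients $c$. Then all derivatives and integrals can be evaluated symbolically. The result is a polynomial with rational coefficients in $c$ and the free scalar variables. So a degree bound reduces the satisfiability of a quantifier-free formula to the decidable theory of real closed fields~\cite{Tarski}.

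We will use two simplifications. The first one moves all integrals to the front.

\begin{lemma}\label{lem:normal}
For every flat term one can compute an equivalent term $\int_{[0,1]^d}s\,dx$, where $d\geq1$ and $s$ is pointwise.
\end{lemma}

\begin{proof}
We use induction on the term. Integrating over a variable that does not occur changes nothing, which handles pointwise terms and sums. For products, we rename bound variables apart and apply Fubini's theorem. For integrals, we use
\[\int_a^b t(x)\,dx=\int_0^1(b-a)\,t\bigl(a+(b-a)x'\bigr)\,dx'\]
with a fresh variable $x'$. Since $a$ and $b$ are pointwise, this substitution turns pointwise terms into pointwise terms.
\end{proof}

The second one is that, for computing degree bounds, we may assume that there is only one function variable. Given $X_1,\dots,X_m$ of arities $n_1,\dots,n_m$, take $F$ of arity $1+\max_j n_j$, and replace $X_j(y)$ by $F(j,y,0,\dots,0)$, and likewise for derivatives. By Lagrange interpolation in the first argument, every tuple of smooth functions arises in this way. If $F$ is a polynomial of degree at most $D$, then so is every $X_j$. Hence a degree bound for the new formula is one for the original formula.

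\section{Identities}
\label{sec:identities}

In this section we consider equations $t=0$, where $t$ is flat. We begin with some examples.
\begin{itemize}
\item Equation~\eqref{eq:subst} is flat. It has unknown functions in the limits and in the argument of another unknown function.
\item Let $X$ and $Y$ be evaluated at $x\in[0,1]^2$. Stokes' formula
\[\int_{[0,1]^2}(\partial_1G)(X,Y)\,(\partial_1X\,\partial_2Y-\partial_2X\,\partial_1Y)\,dx=\oint_{\partial[0,1]^2} G(X,Y)\,dY\]
is flat, since the right-hand side is a sum of four ordinary integrals.
\item If $L_j$ is the Legendre polynomial of degree $j$, then $\int_{-1}^1L_j(x)F(x)\,dx=0$ holds for all polynomials $F$ of degree less than $j$, but it is not valid. So the degree of a counterexample cannot be bounded by counting applications and derivatives, as it can in the absence of integrals.
\end{itemize}

\begin{theorem}\label{thm:main}
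For every flat term $t$ one can compute a degree bound for the formula $t\neq0$.
\end{theorem}

The proof has two parts. Subsection~\ref{sec:order} reduces the vanishing of $t$ to the vanishing of finitely many linear functionals that depend on finitely many parameters. Subsection~\ref{sec:moments} computes a degree up to which these functionals have to be tested.

With Section~\ref{sec:domains} in mind, we work with a finite sum
\begin{equation}\label{eq:T}
T(z,F)=\sum_j\int s_j(x,z,F)\,d\mu_j(x).
\end{equation}
Here the $\mu_j$ are finite measures on $\RR^d$ with compact support, and the $s_j$ are pointwise terms in $x$, a tuple $z$ of further scalar variables, and one function variable $F$ of arity $n$. For Theorem~\ref{thm:main}, one summand with Lebesgue measure on $[0,1]^d$ is enough.

Let $a_1,\dots,a_N$ be the argument tuples of all applications in the $s_j$, including the nested ones. We may assume $N\geq1$. Let $k$ be the highest order of a derivative of $F$ in the $s_j$.

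\subsection{Bounding the Order of Variations}
\label{sec:order}

For polynomials $F,H_1,\dots,H_r$, the value $T(z,F+\varepsilon_1H_1+\dots+\varepsilon_rH_r)$ is a polynomial in $\varepsilon$. We define the $r$-th \emph{variation} as
\[\delta^rT(z,F)[H_1,\dots,H_r]:=\frac{\partial^r}{\partial\varepsilon_1\cdots\partial\varepsilon_r}\,T\Bigl(z,F+\sum_l\varepsilon_lH_l\Bigr)\Big|_{\varepsilon=0},\]
and put $\delta^0T:=T$. The variation is symmetric and multilinear in the $H_l$. We therefore regard it as a linear functional on $\RR[y_1,\dots,y_r]$, which takes the displayed value on $H_1(y_1)\cdots H_r(y_r)$. Here every $y_l=(y_{l,1},\dots,y_{l,n})$ is a \emph{block} of $n$ variables.

However large $r$ is, for each $x$ the variation evaluates its directions only at the $N$ points $a_1,\dots,a_N$:

\begin{lemma}\label{lem:variation}
For every $r\geq1$ one can compute a finite representation
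\begin{equation}\label{eq:variation}
\delta^rT(z,F)[\Phi]=\sum_\nu\int q_\nu\cdot(\partial^{\beta_\nu}\Phi)(a_{i(\nu,1)},\dots,a_{i(\nu,r)})\,d\mu_\nu,
\end{equation}
valid for all $z$, all polynomials $F$, and all $\Phi\in\RR[y_1,\dots,y_r]$. Here each $q_\nu$ is a pointwise term in $x,z,F$, each $\mu_\nu$ is one of the measures in~\eqref{eq:T}, $i(\nu,l)\in\{1,\dots,N\}$, and $\partial^{\beta_\nu}$ has order at most $k+r-1$ in each block.
\end{lemma}

\begin{proof}
For $\ell\geq k$, let $\mathcal A_\ell$ be the set of polynomials with rational coefficients in $x$, $z$, and the terms $(\partial^\beta F)(a_i)$ with $|\beta|\leq\ell$. The integrands in~\eqref{eq:T} and the components $a_{i,j}$ of the tuples $a_i$ belong to $\mathcal A_k$. Let $\delta_H$ denote the derivative with respect to $F$ in direction $H$. For any fixed polynomial $\tilde H$, the chain rule gives
\begin{align*}
\delta_H\bigl[(\partial^\beta F)(a_i)\bigr]&=(\partial^\beta H)(a_i)+\sum_j(\partial_j\partial^\beta F)(a_i)\,\delta_Ha_{i,j},\\
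\delta_H\bigl[(\partial^\beta \tilde H)(a_i)\bigr]&=\sum_j(\partial_j\partial^\beta \tilde H)(a_i)\,\delta_Ha_{i,j}.
\end{align*}
By the first rule and induction on the nesting depth, every $\delta_Ha_{i,j}$ is a linear combination of the $(\partial^\beta H)(a_{i'})$, $|\beta|\leq k$, with coefficients in $\mathcal A_{k+1}$. Consequently, $\delta_H$ maps $\mathcal A_\ell$ to linear combinations of the $(\partial^\beta H)(a_i)$, $|\beta|\leq\ell$, with coefficients in $\mathcal A_{\ell+1}$.

Now use induction on $r$, the product rule, and the second rule. Applying $\delta_{H_r}\cdots\delta_{H_1}$ to an integrand yields a sum of terms $q\prod_l(\partial^{\beta_l}H_l)(a_{i_l})$ with $q\in\mathcal A_{k+r}$ and $|\beta_l|\leq k+r-1$. Integration gives~\eqref{eq:variation} for products $\Phi=\prod_lH_l(y_l)$, and linearity gives it for all $\Phi$.
\end{proof}

Put $h:=2(k+N)+1$. We call a monomial in $n$ variables \emph{small} if all its exponents are less than $hN$, and \emph{large} otherwise. Let $V$ be the real vector space spanned by the small monomials. Its elements have total degree less than $nhN$.

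\begin{lemma}\label{lem:order}
Fix a real value of $z$. If the functional $\delta^rT(z,P)$ is zero for all $P\in V$ and all $r\in\{0,\dots,N\}$, then $T(z,F)=0$ for every smooth $F$.
\end{lemma}

\begin{proof}
Let $B_r:=\delta^rT(z,0)$. We will show that $B_r=0$ for every $r$.

First, $B_r$ vanishes on every monomial $y_1^{\gamma_1}\cdots y_r^{\gamma_r}$ with at most $N$ large factors $y_l^{\gamma_l}$. Indeed, suppose that there are $r'\leq N$ large factors. Apply $\delta^{r'}T(z,P)$ to them, where $P=\sum_l\varepsilon_ly^{\gamma_l}\in V$ and the sum ranges over the small factors. By assumption, the result is zero for all $\varepsilon$. Differentiating once with respect to each $\varepsilon_l$ at $0$ gives the claim.

Second, we find relations that hold regardless of the assumption. Given block indices $l_0<\dots<l_N$ and coordinates $j_0,\dots,j_N\in\{1,\dots,n\}$, let
\begin{equation}\label{eq:Delta}
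\Delta:=\prod_{0\leq i<i'\leq N}\bigl(y_{l_i,j_i}-y_{l_{i'},j_i}\bigr)^h.
\end{equation}
Let $\Phi$ be a multiple of $\Delta$ in these $N+1$ blocks, and let $F$ be any polynomial. Consider a summand of~\eqref{eq:variation} for $\delta^{N+1}T(z,F)[\Phi]$. There are only $N$ tuples $a_i$, so two of the blocks are evaluated at the same tuple. By~\eqref{eq:Delta}, $\Phi$ is divisible by the $h$-th power of a difference of corresponding coordinates of these two blocks. The operator $\partial^{\beta_\nu}$ has order at most $2(k+N)<h$ in the two blocks together. So $\partial^{\beta_\nu}\Phi$ is still divisible by that difference, and the integrand is zero. Therefore
\[\delta^{N+1}T(z,F)[\Phi]=0\qquad\text{for every polynomial }F.\]
We may differentiate this equation with respect to $F$ any number of times, and then put $F=0$. It follows that, for $r>N$, the functional $B_r$ vanishes on the product of $\Phi$ with arbitrary polynomials in each of the remaining blocks. Thus $B_r$ vanishes on all multiples of $\Delta$ in $\RR[y_1,\dots,y_r]$. Note that the exponent $h$ does not depend on $r$.

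Now suppose that $B_r\neq0$. Order the monomials of $\RR[y_1,\dots,y_r]$ lexicographically, with the variables of earlier blocks greater than those of later blocks. This is a well-ordering, so there is a least monomial $Y$ with $B_r[Y]\neq0$. By the first observation, $Y$ has large factors in some blocks $l_0<\dots<l_N$. Choose $j_i$ such that the exponent of $y_{l_i,j_i}$ in $Y$ is at least $hN$. The greatest monomial of the corresponding $\Delta$ is
\[\prod_{i=0}^{N}y_{l_i,j_i}^{\,h(N-i)}.\]
It has coefficient $1$ and divides $Y$. Hence $Y$ is the sum of a multiple of $\Delta$ and a linear combination of smaller monomials. The functional $B_r$ vanishes on both parts, which is a contradiction.

So all $B_r$ are zero. For a polynomial $F$, the function $\varepsilon\mapsto T(z,\varepsilon F)$ is a polynomial whose $r$-th derivative at $0$ is $B_r[F,\dots,F]=0$. Hence $T(z,F)=0$.

Finally, let $F$ be smooth. By the Weierstrass approximation theorem for derivatives, there are polynomials $P_m$ that converge to $F$ uniformly on compact sets, together with their derivatives up to order $k$. By induction on terms, $s_j(x,z,P_m)$ converges to $s_j(x,z,F)$ uniformly for $x$ in compact sets. Thus $T(z,F)=\lim_mT(z,P_m)=0$.
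\end{proof}

\begin{example}
The order $N$ in the lemma cannot be lowered. The term
\[\int_{[-1,1]^N}\prod_{i=1}^NL_j(x_i)F(x_i)\,dx=\Bigl(\int_{-1}^1L_j(x)F(x)\,dx\Bigr)^N\]
has $N$ argument tuples and is not identically zero. For $j\geq hN$, its variations of order less than $N$ vanish at all $P\in V$.
\end{example}

\subsection{Bounding the Number of Moments}
\label{sec:moments}

When $F$ is the general element of $V$, the terms $q_\nu$ and $a_i$ in~\eqref{eq:variation} become polynomials. But $\Phi$ still ranges over an infinite-dimensional space. To cut it down, we use integration by parts in the following algebraic form.

Let $W$ be the ring of differential operators with coefficients in $\QQ[x_1,\dots,x_d]$. The operator $x^\lambda\partial^\kappa$ has \emph{degree} $|\lambda|+|\kappa|$, and $W_w$ denotes the span of those of degree at most $w$.

\begin{definition}\label{def:holonomic}
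A \emph{holonomic measure} is a finite measure $\mu$ on $\RR^d$ with compact support, given together with generators of a right ideal $J\subseteq W$ such that
\begin{itemize}
\item $\int L\varphi\,d\mu=0$ for all $L\in J$ and all polynomials $\varphi$, and
\item $\dim_\QQ W_w/(J\cap W_w)=O(w^d)$.
\end{itemize}
It is \emph{rational} if the numbers $\int x^\lambda d\mu$ are rational and are given by an algorithm.
\end{definition}

Linear algebra in $W/J$ is effective, using Gr\"obner bases in $W$ (see~\cite{Oaku}).

Lebesgue measure on $[0,1]^d$ is a rational holonomic measure. Let $J$ be generated by the operators $\varphi\mapsto\partial_i(x_i(1-x_i)\varphi)$. The first condition follows from the fundamental theorem of calculus. Modulo $J$, an operator $x^\lambda\partial^\kappa$ with $\lambda_i\geq2$ and $\kappa_i\geq1$ for some $i$ equals an operator of lower degree. At most $(3w+3)^d$ operators $x^\lambda\partial^\kappa\in W_w$ are not of this kind, which gives the second condition.

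In the next lemma, exponentials are expanded as formal power series in $\tau$ and integrated coefficientwise. The coefficients of the result lie in the $K$-vector space $K\otimes_\QQ\RR$. For rational measures they lie in $K$.

\begin{lemma}\label{lem:telescope}
Let $K$ be a computable field of characteristic zero. Given finitely many $p_\nu\in K[x]$, $q_\nu\in K[\tau,x]$, and holonomic measures $\mu_\nu$ on $\RR^d$, let
\[f(\tau):=\sum_\nu\int q_\nu\,e^{\tau p_\nu}\,d\mu_\nu.\]
One can compute a nonzero univariate polynomial $\chi$ over $K$ such that, if $f\neq0$, then the least exponent of $\tau$ occurring in $f$ is a root of $\chi$.
\end{lemma}

\begin{proof}
Let $J_\nu$ be the ideal of $\mu_\nu$, and let $\mathcal M:=\bigoplus_\nu K[\tau]\otimes_\QQ(W/J_\nu)$. For $L=(L_\nu)\in\mathcal M$ and $\varphi\in K[x]$, the series
\[\langle L,\varphi\rangle:=\sum_\nu\int L_\nu(\varphi\,e^{\tau p_\nu})\,d\mu_\nu\]
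is well defined. For $q=(q_\nu)$ we have $f=\langle q,1\rangle$. Since the $J_\nu$ are right ideals, we can define maps on $\mathcal M$ by
\[\Theta_0L:=\Bigl(\frac{\partial L_\nu}{\partial\tau}+L_\nu\, p_\nu\Bigr)_\nu,\qquad
\Theta_iL:=\Bigl(L_\nu\Bigl(\partial_i-\tau\frac{\partial p_\nu}{\partial x_i}\Bigr)\Bigr)_\nu\quad(1\leq i\leq d),\]
where products are compositions of operators. They satisfy
\[\langle\Theta_0L,\varphi\rangle=\partial_\tau\langle L,\varphi\rangle,\qquad\langle\Theta_iL,\varphi\rangle=\langle L,\partial_i\varphi\rangle.\]

Each of these maps raises the total degree in $\tau,x,\partial$ by at most a constant. So the $(\rho+1)^{d+2}$ elements
\[\tau^a\,\Theta_0^b\,\Theta_1^{\gamma_1}\cdots\Theta_d^{\gamma_d}\,q,\qquad 0\leq a,b,\gamma_1,\dots,\gamma_d\leq\rho,\]
lie in a $K$-vector space of dimension $O(\rho^{d+1})$. Trying $\rho=1,2,\dots$, we eventually find a linear dependence among them. It gives operators $A_\gamma=\sum_{a,b}\alpha_{ab\gamma}\tau^a\partial_\tau^b$, whose coefficients are not all zero, with
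\[\sum_\gamma A_\gamma\langle q,\partial^\gamma\varphi\rangle=0\qquad\text{for all }\varphi\in K[x].\]
Choose $\gamma$ with $A_\gamma\neq0$ and $|\gamma|$ minimal, and take $\varphi=x^\gamma$. For every other $\gamma'$ with $A_{\gamma'}\neq0$ we have $\partial^{\gamma'}x^\gamma=0$. Hence $\gamma!\,A_\gamma f=0$.

Let $\sigma$ be the least value of $a-b$ with $\alpha_{ab\gamma}\neq0$, and put
\[\chi(j):=\sum_{a-b=\sigma}\alpha_{ab\gamma}\,j(j-1)\cdots(j-b+1).\]
The nonzero summands have distinct degrees, so $\chi\neq0$. Moreover, $A_\gamma\tau^j$ equals $\chi(j)\tau^{j+\sigma}$ plus terms of higher order. If $f_j\tau^j$ is the lowest nonzero term of $f$, then $A_\gamma f=0$ gives $\chi(j)f_j=0$, and so $\chi(j)=0$.
\end{proof}

Now consider a family of linear functionals
\begin{equation}\label{eq:Lambda}
\Lambda_u[\Phi]=\sum_\nu\int q_\nu(u,x)\,(\partial^{\beta_\nu}\Phi)(p_\nu(u,x))\,d\mu_\nu(x)
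\end{equation}
on polynomials $\Phi(y)$. Here $u$ is a tuple of parameters, the $q_\nu$ and the components of the tuples $p_\nu$ lie in $\QQ[u,x]$, and the $\mu_\nu$ are holonomic. The \emph{moments} $m_\gamma(u):=\Lambda_u[y^\gamma]$ are polynomials in $u$.

\begin{lemma}\label{lem:moments}
Let a family~\eqref{eq:Lambda} be given.
\begin{enumerate}
\item[(a)] One can compute $M$ such that, if all $m_\gamma$ with $|\gamma|\leq M$ are the zero polynomial, then $\Lambda_u=0$ for all $u$.
\item[(b)] If the measures are rational, one can compute $M$ such that for each real $u$, if $m_\gamma(u)=0$ for all $|\gamma|\leq M$, then $\Lambda_u=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
In case (a), let $\pp=0$. In case (b), the moments lie in $\QQ[u]$ and can be computed, and we let $\pp$ be any given prime ideal of $\QQ[u]$. Take new variables $\xi$, one for each component of $y$, and let $K$ be the field of fractions of $(\QQ[u]/\pp)[\xi]$. Over $K$, the series
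\[f(\tau):=\sum_\gamma\frac{m_\gamma\,\xi^\gamma}{\gamma!}\,\tau^{|\gamma|}
=\sum_\nu\int q_\nu\,(\tau\xi)^{\beta_\nu}\,e^{\tau\,\xi\cdot p_\nu}\,d\mu_\nu\]
has the form required by Lemma~\ref{lem:telescope}. Its coefficient of $\tau^j$ is zero if and only if $m_\gamma\in\pp$ for all $|\gamma|=j$.

We can bound the integer roots of the resulting polynomial $\chi$. To do so, clear denominators, reduce the coefficients modulo a Gr\"obner basis of $\pp$, and collect terms by monomials in $u,\xi$. This gives polynomials over $\QQ$, not all zero, that vanish at every integer root of $\chi$. We obtain a number $M(\pp)$ with the following property:
\begin{equation}\label{eq:prime}
\text{if }m_\gamma\in\pp\text{ for all }|\gamma|\leq M(\pp),\text{ then }m_\gamma\in\pp\text{ for all }\gamma.
\end{equation}
This proves (a).

For (b), property~\eqref{eq:prime} lets us decide whether a given prime ideal contains all moments. For $M=0,1,\dots$, let $I_M\subseteq\QQ[u]$ be the ideal generated by the $m_\gamma$ with $|\gamma|\leq M$. Compute the minimal primes over $I_M$~\cite{GTZ}, and stop if each of them contains all moments. Since $\QQ[u]$ is Noetherian, some $I_M$ contains all moments, so the search stops. When it does, all moments lie in the radical of $I_M$. Hence they vanish at every zero of $I_M$.
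\end{proof}

\begin{example}
Let $\Lambda_u[\Phi]=\int_0^1(x-u)\,\Phi(x^2-x)\,dx$. Then $m_0=\frac12-u$, so $I_0$ is prime. Modulo $I_0$, the integrand of $2\tau\xi f$ is the derivative of $e^{\tau\xi(x^2-x)}$, whose boundary values do not depend on $\tau$. Hence $\partial_\tau(\tau f)=0$. This equation gives $\chi(j)=j+1$, which has no root in $\NN_0$. So $M=0$ works, and $\Lambda_u=0$ exactly for $u=\frac12$.
\end{example}

\subsection{The Decision Procedure}

We can now put the two parts together.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Section~\ref{sec:lang}, we may assume that $t$ has the form~\eqref{eq:T} with rational holonomic measures. Let $P_c$ be the general element of $V$, with coefficient vector $c$. For $1\leq r\leq N$, Lemma~\ref{lem:variation} shows that $\delta^rT(z,P_c)$ is a family of the form~\eqref{eq:Lambda} with parameters $u=(z,c)$. Let $M_r$ be the number from Lemma~\ref{lem:moments}(b), and put
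\[D:=\max\{nhN,M_1,\dots,M_N\}.\]

Fix $z$, and suppose that $T(z,\cdot)$ vanishes on all polynomials of degree at most $D$. Let $P\in V$. Then $T(z,P)=0$. For monomials $H_1,\dots,H_r$ of degree at most $D$, we also have $T(z,P+\sum_l\varepsilon_lH_l)=0$ for all $\varepsilon$. So all moments of $\delta^rT(z,P)$ with $|\gamma|\leq M_r$ vanish, and hence $\delta^rT(z,P)=0$. By Lemma~\ref{lem:order}, $T(z,F)=0$ for all smooth $F$. Thus $D$ is a degree bound for $t\neq0$.
\end{proof}

The resulting procedure is Algorithm~\ref{alg:decide}.

\begin{algorithm}[htb]
\caption{Deciding a Flat Identity}
\label{alg:decide}
\DontPrintSemicolon
\KwIn{a flat term $t$ with free scalar variables $z$}
bring $t$ into the form~\eqref{eq:T}, and determine $n$, $N$, $h$, and $V$\;
\For{$r\leftarrow1,\dots,N$}{
  compute $M_r$ for $\delta^rT(z,P_c)$ by Lemma~\ref{lem:moments}(b)\;
}
$D\leftarrow\max\{nhN,M_1,\dots,M_N\}$\;
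$Q\leftarrow T(z,F)$ for the polynomial $F$ of degree $D$ with indeterminate coefficients\;
\Return{``valid'' if $Q$ is the zero polynomial, and ``not valid'' otherwise}
\end{algorithm}

\begin{corollary}\label{cor:identities}
Validity of equations between flat terms is decidable. Moreover, the values of the free scalar variables for which such an equation holds for all smooth functions form an algebraic set, and one can compute defining equations for it over $\QQ$.
\end{corollary}

\begin{proof}
Regard $Q$ as a polynomial in the coefficients of $F$. Its coefficients lie in $\QQ[z]$, and by Theorem~\ref{thm:main} their common zeros form the set in question.
\end{proof}

\section{Side Conditions}
\label{sec:side}

Many identities need hypotheses on the unknown functions or on the parameters.
\begin{itemize}
\item The equation $\int_a^bG(F(x))F'(x)\,dx=0$ holds if $F(a)=F(b)$.
\item Let $C_j$ be the Chebyshev polynomial of degree $j$. The equation
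\[\int_{-a}^aF(C_6(x))\,\bigl(C_2'(x)+C_3'(x)\bigr)\,dx=0\]
holds if $4a^2=3$. This example is due to Pakovich~\cite{Pakovich}.
\end{itemize}
The implication $\psi\Rightarrow t=0$ is valid if and only if $\psi\wedge t\neq0$ is unsatisfiable. We therefore call a formula \emph{admissible} if it is built by $\wedge$ and $\vee$ from
\begin{itemize}
\item arbitrary Boolean combinations of equations and inequalities between pointwise terms, and
\item disequalities $t\neq0$, where $t$ is flat.
\end{itemize}

\begin{theorem}\label{thm:side}
For every admissible formula one can compute a degree bound. In particular, satisfiability of admissible formulas is decidable.
\end{theorem}

The idea is to split the unknown function into an interpolation polynomial, which takes care of the hypothesis, and a remainder that the hypothesis cannot see. We then apply Theorem~\ref{thm:main} to the remainder.

\begin{lemma}\label{lem:division}
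Let $\omega_1,\dots,\omega_n$ be monic univariate polynomials of degree $\ell\geq1$ all of whose roots are real. Every smooth $F:\RR^n\to\RR$ can be written as
\begin{equation}\label{eq:division}
F(y)=P(y)+\sum_{j=1}^n\omega_j(y_j)\,G_j(y),
\end{equation}
where $y=(y_1,\dots,y_n)\in\RR^n$, the $G_j$ are smooth, and $P$ is a polynomial of degree less than $\ell$ in each variable.
\end{lemma}

\begin{proof}
For smooth $G$ and real $w$, we have $G=G|_{y_1=w}+(y_1-w)\tilde G$ with the smooth function $\tilde G(y)=\int_0^1(\partial_1G)(w+\theta(y_1-w),y_2,\dots,y_n)\,d\theta$. Apply this successively with the $\ell$ roots of $\omega_1$. This writes $F$ as $\omega_1G_1$ plus a polynomial in $y_1$ of degree less than $\ell$ whose coefficients are smooth functions of $y_2,\dots,y_n$. Now use induction on $n$ for these coefficients.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:side}]
We may assume that there is one function variable $F$, of arity $n$. A disjunction has the maximum of the degree bounds of its parts as a degree bound. A conjunction of disequalities is equivalent to the disequality for the product of their terms. So it suffices to treat $\psi\wedge t\neq0$, where $\psi$ is quantifier-free and integral-free.

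Let $b_1,\dots,b_m$ be the argument tuples of all applications in $\psi$, where we may assume $m\geq1$. Let $k'$ be the highest order of a derivative in $\psi$. Take new $n$-tuples of scalar variables $w_1,\dots,w_m$, and put
\[\ell:=m(k'+1),\qquad\omega_j(y_j):=\prod_{i=1}^m(y_j-w_{i,j})^{k'+1}.\]
In $t$, replace $F$ by the right-hand side of~\eqref{eq:division}, using new scalar variables $c$ for the coefficients of $P$ and new function variables $G_1,\dots,G_n$. Expanding derivatives by the product rule gives a flat term $t'$. By Theorem~\ref{thm:main}, we can compute a degree bound $D'$ for $t'\neq0$. We claim that $n\ell+D'$ is a degree bound for $\psi\wedge t\neq0$.

Suppose that $z$ and $F$ satisfy $\psi\wedge t\neq0$. Give $w_i$ the value of $b_i$ under this assignment, and choose $c$ and the $G_j$ by Lemma~\ref{lem:division}. Then $t'\neq0$. Keeping $z,w,c$ fixed, we can replace the $G_j$ by polynomials $\hat G_j$ of degree at most $D'$ such that $t'\neq0$ still holds. The polynomial $\hat F:=P+\sum_j\omega_j\hat G_j$ has degree at most $n\ell+D'$ and satisfies $t\neq0$.

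Each $\omega_j(y_j)$ vanishes to order at least $k'+1$ at each point $w_i$. So $\hat F$ and $F$ have the same derivatives up to order $k'$ at these points. By induction on terms, every subterm of $\psi$ has the same value for $\hat F$ as for $F$. Hence $z$ and $\hat F$ satisfy $\psi$.
\end{proof}

The degree bound holds for each value of the scalar variables. So the theorem eliminates quantifiers: if $\phi$ is admissible with function variables $X_1,\dots,X_m$, then $\exists X_1\dots\exists X_m\,\phi$ is effectively equivalent to a formula in the language of real closed fields. Formulas of this form can then be combined by Boolean connectives and scalar quantifiers without losing decidability.

\section{Integrals in Hypotheses}
\label{sec:undecidable}

Admissible formulas allow integrals only in disequalities. We now show that none of the other comparisons can be allowed, even once.

\begin{theorem}\label{thm:undecidable}
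Let $\bowtie$ be one of $=$, $\leq$, $<$. Satisfiability is undecidable for formulas
\[\psi\;\wedge\;\int_0^1s\,dx\bowtie\varepsilon^2,\]
where $\psi$ is a conjunction of equations and inequalities between pointwise terms, $s$ is pointwise, and $\varepsilon$ is a scalar variable. This holds even for unary function variables without nested applications.
\end{theorem}

\begin{proof}
It is undecidable whether a polynomial $p\in\ZZ[u_1,\dots,u_m]$ of degree $g\geq1$ has a zero in the positive integers~\cite{Matiyasevich}. Let $C$ be the sum of the absolute values of its coefficients. Let $\psi$ be the conjunction of
\[p(u_1,\dots,u_m)=0,\quad u_0=1,\quad3\leq v\leq4,\quad\varepsilon\geq0,\quad gC(2b)^g\varepsilon<1\]
and, for $i=0,\dots,m$,
\[1\leq u_i\leq b,\quad X_i(0)=0,\quad X_i'(0)=u_iv,\quad X_i(1)=0.\]
Let $s:=\sum_{i=0}^mE_i(x)^2$, where $E_i:=X_i''+(u_iv)^2X_i$.

If $p$ has a zero in the positive integers, take it for $u_1,\dots,u_m$, and put $b=\max_iu_i$, $v=\pi$, and $X_i(x)=\sin(\pi u_ix)$. Then the integral is zero. The formula holds with $\varepsilon=0$ if $\bowtie$ is $=$ or $\leq$, and with a small $\varepsilon>0$ otherwise.

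Conversely, consider a satisfying assignment. Then $\varepsilon\leq b\varepsilon<1$, and $\int_0^1|E_i|\,dx\leq\varepsilon$ by the Cauchy--Schwarz inequality. For $\theta=u_iv\geq3$, variation of constants gives
\[0=X_i(1)=\sin\theta+\frac1\theta\int_0^1\sin(\theta(1-x))\,E_i(x)\,dx.\]
So $|\sin\theta|\leq\varepsilon/3$, and there is an integer $n_i$ with $|u_iv-n_i\pi|\leq\frac\pi2|\sin\theta|\leq\varepsilon$. Since $\varepsilon<1$, all $n_i$ are positive and $n_0=1$. Therefore
\[\pi|u_i-n_i|\leq u_i|\pi-v|+|u_iv-n_i\pi|\leq2b\varepsilon,\]
which gives $|u_i-n_i|\leq b\varepsilon$ and $n_i\leq2b$. On $[0,2b]^m$ we have $\sum_i|\partial_ip|\leq gC(2b)^{g-1}$. By the mean value theorem,
\[|p(n_1,\dots,n_m)|\leq gC(2b)^{g-1}\,b\varepsilon<1.\]
This value is an integer, so it is zero.
\end{proof}

\section{General Domains of Integration}
\label{sec:domains}

Some identities involve domains that are not described by pointwise limits. Let $\sigma$ be the uniform probability measure on the unit sphere in $\RR^3$.
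\begin{itemize}
\item Archimedes' theorem says that $\int F(x_3)\,d\sigma(x)=\frac12\int_{-1}^1F(y)\,dy$.
\item Kirchhoff's formula says that $r\int F(y+rx)\,d\sigma(x)$ solves the wave equation, with time $r$ and position $y$, for every smooth $F$.
\end{itemize}
To cover such statements, we define \emph{extended flat terms} like flat terms, but also allow $\int t\,d\mu(x)$. Here $t$ is an extended flat term, $x$ is a tuple of scalar variables, and $\mu$ is a holonomic measure. The measure is fixed, that is, it does not depend on any variable.

Oaku~\cite[Section~2, Algorithm~1]{Oaku} computes, from polynomials $f_1,\dots,f_m\in\QQ[x]$ for which $\Omega=\{f_1>0,\dots,f_m>0\}$ is nonempty, a left ideal of $W$ that annihilates the indicator function of $\Omega$ as a distribution and satisfies the dimension bound of Definition~\ref{def:holonomic}. If $\Omega$ is bounded, taking formal adjoints makes Lebesgue measure on $\Omega$ a holonomic measure. Every bounded semialgebraic set defined over $\QQ$ is, effectively and up to a null set, a finite disjoint union of such sets. So extended flat terms can express integration over it.

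The uniform probability measures on unit balls and unit spheres are holonomic as well (for spheres, see~\cite[Proposition~4]{Oaku}). They are also rational. A monomial with an odd exponent has mean zero. The mean of $x^{2\lambda}$ over the unit sphere in $\RR^d$ is
\[\frac{\prod_i(2\lambda_i-1)!!}{d(d+2)\cdots(d+2|\lambda|-2)},\]
and its mean over the unit ball is $d/(d+2|\lambda|)$ times this number.

\begin{theorem}\label{thm:domains}\mbox{}
\begin{enumerate}
\item[(a)] Theorems~\ref{thm:main} and~\ref{thm:side} and Corollary~\ref{cor:identities} hold for extended flat terms all of whose measures are rational. In particular, they hold with means over unit balls and unit spheres.
\item[(b)] For every extended flat term $t$ one can compute $D$ such that $t=0$ is valid if and only if it holds for all scalar values and all polynomials of degree at most $D$. Hence one can compute finitely many extended flat terms without free scalar variables and without function variables that are all zero if and only if $t=0$ is valid. They use only the measures of $t$ and integrals over $[0,1]$.
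\end{enumerate}
\end{theorem}

\begin{proof}
The product of two holonomic measures is holonomic. Indeed, take the right ideal generated by the two given ideals. The first condition of Definition~\ref{def:holonomic} follows from Fubini's theorem. The second one follows because the quotient is the tensor product of the two quotients. A product of rational measures is rational.

Now proceed as in Lemma~\ref{lem:normal}, but keep sums as sums and multiply out products. After padding with copies of $[0,1]$ and passing to one function variable, the term has the form~\eqref{eq:T} with holonomic measures on a common $\RR^d$. If they are rational, this is the form for which we proved Theorem~\ref{thm:main}. Polynomials can then still be integrated symbolically, and the deductions of Corollary~\ref{cor:identities} and Theorem~\ref{thm:side} are unchanged. This proves (a).

For (b), define $D$ as in the proof of Theorem~\ref{thm:main}, but take the $M_r$ from Lemma~\ref{lem:moments}(a). Suppose that $T(z,F)=0$ for all $z$ and all polynomials $F$ of degree at most $D$. Then the moments of $\delta^rT(z,P_c)$ with $|\gamma|\leq M_r$ are the zero polynomial in $(z,c)$. So the hypothesis of Lemma~\ref{lem:order} holds for every $z$, and $t=0$ is valid. Finally, let $F$ be the polynomial of degree $D$ with indeterminate coefficients. Then $T(z,F)$ is a polynomial in $z$ and these indeterminates. Its coefficients have the form $\sum_j\int p_j\,d\mu_j$ with computable $p_j\in\QQ[x]$, and these are the required terms.
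\end{proof}

\begin{corollary}\label{cor:periods}
For flat terms extended by integration over fixed bounded semialgebraic sets defined over $\QQ$, validity of equations is Turing equivalent to deciding whether
\[\sum_j\int_{\Omega_j}p_j(x)\,dx=0\]
for given sets $\Omega_j$ of this kind and polynomials $p_j\in\QQ[x]$.
\end{corollary}

These numbers are periods in the sense of Kontsevich and Zagier~\cite{KZ}, who asked for an algorithm deciding their equality. To our knowledge, that problem is open. The corollary shows that unknown functions add no further obstacle to decidability in the flat case.

\section{Discussion}
\label{sec:discussion}

Uninterpreted function symbols are commonly used to check that a program transformation is correct whatever the called subroutines compute. Our results give a counterpart for programs with continuous random choices. Consider a program without branches or loops that reads real inputs $z$, draws independent uniform samples $x\in[0,1]^d$, adds, multiplies, and calls unspecified smooth functions and their derivatives. Its output is a tuple of pointwise terms.

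\begin{corollary}
Let $s$ and $s'$ be tuples of pointwise terms of the same length, let $x$ be uniformly distributed on $[0,1]^d$, and let $\psi$ be a quantifier-free, integral-free formula in which $x$ does not occur. It is decidable whether $s$ and $s'$ have the same distribution for all inputs and all smooth functions satisfying $\psi$.
\end{corollary}

\begin{proof}
A compactly supported probability measure is determined by the integrals of smooth functions. So the property is the validity of $\psi\Rightarrow\int_{[0,1]^d}(G(s)-G(s'))\,dx=0$ for a fresh function variable $G$, and Theorem~\ref{thm:side} applies.
\end{proof}

A second application concerns the operators of Rosenkranz, Gao, and Guo~\cite{RGG}. Take an expression in the integrations $\int_0^{x_i}$, multiplications by polynomials over $\QQ$, and linear substitutions over $\QQ$. Applying it to a function variable gives a flat term. So it is decidable whether two such expressions define the same operator on smooth functions, and the same holds with polynomial substitutions. This does not settle their conjecture on a specific rewrite system.

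Flatness is a real restriction of our method. The $r$-th variation of $G(\int_0^1F(x)\,dx)$ with respect to $F$ is
\[G^{(r)}\Bigl(\int_0^1F(x)\,dx\Bigr)\prod_{l=1}^r\int_0^1H_l(x)\,dx.\]
It evaluates the $H_l$ at $r$ independent points, so the pigeonhole argument in Lemma~\ref{lem:order} fails. This particular term becomes flat when $F$ is replaced by the derivative of a new function variable, but we know of no such replacement in general.

\section{Conclusion}
\label{sec:conclusion}

Flat identities between smooth functions, built from polynomial arithmetic, composition, differentiation, and integration, can be decided by testing polynomials up to a computable degree. Quantifier-free, integral-free hypotheses can be added, while equations or inequalities on integrals cannot. Two questions remain: the complexity of the problem, and its decidability when integrals are allowed inside the arguments of unknown functions.

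\end{document}
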